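# An Information Trade-off for Blinded Instrumental Variables Estimation with Application to Full Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matched study adjusts for covariates before the outcomes are opened. We ask what this separation costs and how far it must be relaxed to remove the cost. A designer holds $d$ covariates on each of $n$ subjects, and an analyst holds the outcomes. They may interact in any way, provided the designer sends at most $b$ bits per subject and receives at most $a$ bits in total. Suppose the covariates are standard Gaussian and the instrument propensity is unknown apart from overlap. Suppose also that the binary outcome and exposure follow logistic or probit models with a fixed floor and ceiling. For an instrument of strength $\kappa$, we prove that the minimax error for the effect ratio is
$$\frac{1}{\kappa\sqrt n}\Big(1+2^{-a/d}\sqrt{d/b}\Big)$$
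up to logarithmic factors, when $15\log n\le d\le n^{1/3}$, $3\log_2n\le b\le d$ and $n\kappa^2\ge d/b$. The lower bound extends to $d\le n$. In this model every blind match, followed by any analysis of the matched sets, loses a factor of $\sqrt d$ against the root-$n$ rate, up to logarithms. For polynomially growing $d\le n^{1/3}$ and logarithmic $b$, recovering the root-$n$ exponent takes $(1/2+o(1))\,d\log_2d$ bits about the outcomes.

## 1. Introduction

### 1.1 Motivation: What does blinding cost?

Kang, Kreuels, May and Small (2016) estimated the effect of malaria on stunting with the sickle cell trait as an instrumental variable (IV). They grouped children by full matching without using the outcomes, and then compared outcomes within the matched sets. Following Rubin (2007), they regard this blinding as a principal advantage of matching. They close by asking for a better account of the efficiency given up in exchange.

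A study of one algorithm cannot settle this, since a better match or a better analysis might recover the loss. Blinding also comes in degrees. An investigator may open a planning sample (Heller, Rosenbaum and Small, 2009), rematch after seeing an estimate, or use the outcomes to select a few covariates for further adjustment. We seek one bound that covers all of these.

### 1.2 Earlier work on blind adjustment

The bias of particular distance-based matches is studied by Abadie and Imbens (2006), Guo and Rothenhäusler (2023) and Jin (2026). Jin shows that optimal pair matching supports unadjusted inference with three covariates and can fail with four. Other blind algorithms do better: under smoothness conditions, matching for balance is efficient (Wang and Zubizarreta, 2023).

For convex outcome models with Gaussian errors, weights that ignore the outcomes are nearly minimax given the covariates (Donoho, 1994; Armstrong and Kolesár, 2021). Logistic and probit models are not convex, so this guarantee does not apply to them. Cytrynbaum (2026) gives lower bounds over all designs for the variance of a randomized experiment.

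The closest lower bounds come from communication complexity. Li, Wang and Woodruff (2021) show that about $d/\epsilon^2$ bits are needed to summarize a worst-case matrix $A$ so that $\|Ax\|_1$ can later be found to relative error $\epsilon$. That problem has no feedback and no sampling model. Hadar, Liu, Polyanskiy and Shayevitz (2019) treat interactive estimation of a correlation. We know of no published bound for covariate adjustment that covers arbitrary designs, arbitrary analyses and partial unblinding.

### 1.3 Blinding measured in bits

We count the bits that pass in each direction between design and analysis. Measuring a look at the data by its description length is familiar from adaptive data analysis (Dwork et al., 2015). Theorem 1 bounds the error of every procedure with given budgets. Theorem 2 attains the bound by full matching, up to logarithms, in the range given in the abstract.

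The main step shows that, for a suitable pair of hypotheses, the whole exchange is worth no more than about $nb/d$ complete covariate records. Its proof draws on several earlier ideas:

- A perturbation with vanishing moments is hidden along a random direction, as in Diakonikolas, Kane and Stewart (2017).
- The score is projected on the messages, as in Barnes, Han and Özgür (2020).
- A record is published once too much is known about it. This adapts the density-restoring method of Göös, Pitassi and Watson (2020).
- The other records are controlled by Beckner's (1975) inequality, which Bobkov and Chistyakov (2014) used for densities of sums. The resulting Lemma 1 is related to the anti-concentration theorem of Chakrabarti and Regev (2012).

All proofs are in the Supplementary Materials.

## 2. Methods

### 2.1 Notation

We observe independent copies $(X_j,Z_j,D_j,R_j)$, $j=1,\dots,n$, of covariates $X\in\mathbb R^d$ and a binary instrument $Z$, exposure $D$ and outcome $R$. In a malaria study these could indicate the sickle cell trait, any episode of malaria, and stunting. Let $D(z)$ be the potential exposure under instrument value $z$, and $R(k)$ the potential outcome under exposure $k$. The instrument propensity is $\rho(x)=P(Z=1\mid X=x)$.

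Fix $0<\nu<1/4$ and $0<\rho_0\le1/4$. Fix a distribution function $G$ with a continuous density such that $G'(0)>0$ and $G'(v)\le C_0e^{-c_0|v|}$ for some $C_0,c_0>0$. The logistic and normal distributions qualify. The link is
$$F=\nu+(1-2\nu)G .$$
It arises, for example, when unmeasured causes make a fraction $\nu$ of children stunted, and another fraction $\nu$ not stunted, whatever their covariates.

Positive constants $c,C,C_1,\dots$ and the meaning of "large $n$" depend only on $G,\nu,\rho_0$. Logarithms are natural unless marked.

### 2.2 Conditions on the instrument and the effect ratio

For $0<\kappa\le1/2$, let $\mathcal M$ be the set of laws with the following properties.

- **(A1)** $D(1)\ge D(0)$ and $E\{D(1)-D(0)\}\ge\kappa$.
- **(A2)** $D=D(Z)$ and $R=R(D)$.
- **(A3)** Given $X$, the instrument is independent of the potential exposures and outcomes, and $\rho_0\le\rho(X)\le1-\rho_0$.
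- **(A4)** $X\sim N(0,I_d)$ and, for parameters each of norm at most $n$,
$$\mu_z(X):=E(R\mid X,Z=z)=F(\alpha_z+\theta^TX),\qquad E(D\mid X,Z=z)=F(\alpha'_z+\theta'^TX).$$

The population version of the effect ratio of Kang et al. is
$$\lambda=\frac{T_R}{T_D},\qquad T_R=E\{R(D(1))-R(D(0))\},\quad T_D=E\{D(1)-D(0)\}.$$
It is the average effect among compliers, so $|\lambda|\le1$. By (A3), $T_R=E\{\mu_1(X)-\mu_0(X)\}$.

### 2.3 Partially blinded procedures

The *designer* sees all $(X_j,Z_j,D_j)$. The *analyst* sees all $(Z_j,D_j,R_j)$. Both see a random seed $U$ independent of the data.

In an **$(a,b)$-procedure** they exchange bits one at a time. Each bit is any measurable function of the sender's data and the earlier bits. The earlier bits and the shared data determine who speaks next and when the exchange ends. The designer sends at most $nb$ bits and the analyst at most $a$, where $a$ and $b$ are integers. The analyst then reports $\hat\lambda$. Define
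$$\mathcal R(a,b)=\inf_{(a,b)\text{-procedures}}\ \sup_{P\in\mathcal M}E_P|\hat\lambda-\lambda| .$$

A match is described by giving each subject a set number. A blind match followed by any analysis of the matched sets therefore has $a=0$ and $b=\lceil\log_2n\rceil$. Opening $a$ binary outcomes, even ones chosen sequentially, uses $a$ of the analyst's bits.

### 2.4 Lower bound for the effect ratio

**Theorem 1.** *Let $n$ be large, $15\log n\le d\le n$, $1\le b\le d$ and $a\ge0$. Put*
$$\lambda_*=c\min\Big\{1,\frac1{\kappa\sqrt n}\Big\}+\frac{c\,2^{-a/d}}{(\log n)^{3/2}}\min\Big\{1,\frac1\kappa\sqrt{\frac d{nb}}\Big\}.$$
*For every $(a,b)$-procedure there is $P\in\mathcal M$ with $|\lambda|\ge\lambda_*$ and $P(\hat\lambda\lambda\le0)\ge0.4$. In particular, $\mathcal R(a,b)\ge0.4\lambda_*$. This remains true if the analyst is told $\theta$.*

Thus the procedure cannot reliably find even the sign of an effect of size $\lambda_*$. The estimator need not be linear in the outcomes, and the number of rounds is unrestricted.

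### 2.5 Full matching algorithm

A full match divides $N$ subjects into sets that contain both instrument values, one of them exactly once (Rosenbaum, 1991). Let $w_j$ be the size of subject $j$'s set divided by the number of its members with instrument value $Z_j$. The estimator of Kang et al. is $\hat T_R/\hat T_D$, where
$$\hat T_R=\frac1N\sum_j(2Z_j-1)w_jR_j$$
and $\hat T_D$ is defined in the same way. The imbalance of a function $f$ in arm $z$ is
$$I_z(f)=\frac1N\sum_jc_{zj}f(X_j),\qquad c_{zj}=w_j1\{Z_j=z\}-1 .$$

For a class $\mathcal G$ of functions, the *$\mathcal G$-balanced match* minimizes
$$\Omega(\mathcal G)=\frac{\|w\|_2}N+\sum_{z=0}^1\sup_{f\in\mathcal G}|I_z(f)|$$
over full matches with sets of size at most $C_2\log n$. The constant $C_2$ is given by Lemma 4. Worst-case balance criteria of this kind are studied by Kallus (2020). The match uses only covariates and instruments. We truncate ratio estimates to $[-1,1]$, and report zero if no such match exists or the denominator vanishes.

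Let $\mathcal F$ be the class of all functions $F(\alpha+\theta^Tx)$.

**Theorem 2.** *Let $n$ be large.*

*(i) If $d\le n$, the estimator $\hat T_R/\hat T_D$ on the $\mathcal F$-balanced match satisfies*
$$\sup_{P\in\mathcal M}E_P|\hat\lambda-\lambda|\le C\kappa^{-1}\sqrt{d/n}.$$

*(ii) If $15\log n\le d\le n^{1/3}$, $3\log_2n\le b\le d$ and $a\ge0$, then*
$$\mathcal R(a,b)\le\frac{C\log^2n}{\kappa\sqrt n}\Big(1+2^{-a/d}\sqrt{d/b}\Big).$$

The procedure in (ii) is a bias-corrected match, in the spirit of Abadie and Imbens (2011) and Hirshberg and Wager (2021). The designer sends a match and some complete records. The analyst fits the outcome model and returns a coarse version of the fit. The designer then sends more records, concentrated where the coarse and exact fits could disagree.

The two theorems together give the minimax rate.

**Corollary 1.** *Under the conditions of Theorem 2(ii), if $n\kappa^2\ge d/b$, then*
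$$\frac c{(\log n)^{3/2}}\le\frac{\kappa\sqrt n\;\mathcal R(a,b)}{1+2^{-a/d}\sqrt{d/b}}\le C\log^2n .$$
*In particular, fix $\kappa$ and $0<\gamma\le1/3$, and let $d=\lfloor n^\gamma\rfloor$ and $b=\lceil3\log_2n\rceil$. Then $\mathcal R(a,b)=n^{-1/2+o(1)}$ if and only if $a\ge(1/2-o(1))\,d\log_2d$.*

## 3. Consequences for Matched Studies

Throughout this section the model is $\mathcal M$ and $15\log n\le d\le n$.

### 3.1 Choice of match and analysis

Every blind match, followed by any analysis that uses the covariates only through the match, has worst-case error at least
$$c(\log n)^{-2}\min\{1,\kappa^{-1}\sqrt{d/n}\}.$$
This covers rank statistics, conditional likelihood and inverted randomization tests. By Theorem 2(i), the simple estimator of Kang et al., applied to a suitable full match, is within a factor $C\log^2n$ of the best of them.

### 3.2 Balancing scores

In the population, one score suffices for adjustment (Rosenbaum and Rubin, 1983). Suppose a blind designer instead constructs $k$ scores per subject from the sample, each recorded to $O(\log n)$ bits. The analyst may use them in any regression, weighting or doubly robust estimator. For fixed $\kappa$, Theorem 1 shows that error $O(n^{-1/2})$ requires $k\ge c'd/\log^4n$ for some $c'>0$.

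### 3.3 Looking at the outcomes

With $a\le d$, the lower bound is at least half its value under complete blinding. So the loss persists after opening $d$ outcomes. It also persists after using the outcomes to choose a bounded number of covariates, recorded to $O(\log n)$ bits, for adjustment after matching. In the rate of Corollary 1, each further $d$ bits halve the excess term.

### 3.4 Strength of the instrument

The quantity $n\kappa^2$ plays the role of the concentration parameter. Let $d\le n^{1/3}$ and $b=\lceil3\log_2n\rceil$. If $a\ge\frac12d\log_2d$, consistent estimation is possible once $n\kappa^2/\log^4n\to\infty$. If $a\le d$, then even at $n\kappa^2=d/b$ the sign of an effect as large as $c(\log n)^{-3/2}$ cannot be found reliably. An instrument can therefore be strong for an unblinded study and weak for a blinded one.

## 4. Summary

In the model and range of Corollary 1, the root-$n$ rate is attainable, up to logarithms, exactly when $b\,4^{a/d}$ is at least of order $d$, again up to logarithms. A study can retain nearly all of the covariate information, as a prespecified regression on all covariates does. Otherwise it must give the designer a fairly accurate description of the outcome model.

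The results have limits.

- The lower bound needs $\nu>0$. We have not proved it for a logistic link without a floor.
- It is a worst case over unknown propensities. If $\rho$ is known, blind inverse probability weighting has the root-$n$ rate.
- The constants are too crude to say anything numerical about the malaria data.
- For $d>n^{1/3}$ we show sharpness only at the budget of a blind match.
- We have not considered the cost of computing the balanced match.

## References

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74.

Abadie, A. and Imbens, G. W. (2011). Bias-corrected matching estimators for average treatment effects. *J. Bus. Econom. Statist.* 29.

Armstrong, T. B. and Kolesár, M. (2021). Finite-sample optimal estimation and inference on average treatment effects under unconfoundedness. *Econometrica* 89.

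Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.* 21.

Beckner, W. (1975). Inequalities in Fourier analysis. *Ann. of Math.* 102.

Bobkov, S. G. and Chistyakov, G. P. (2014). Bounds on the maximum of the density for sums of independent random variables. *J. Math. Sci.* 199.

Chakrabarti, A. and Regev, O. (2012). An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM J. Comput.* 41.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42.

Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

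Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.

Göös, M., Pitassi, T. and Watson, T. (2020). Query-to-communication lifting for BPP. *SIAM J. Comput.* 49.

Guo, K. and Rothenhäusler, D. (2023). On the statistical role of inexact matching in observational studies. *Biometrika* 110.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. *STOC*.

Heller, R., Rosenbaum, P. R. and Small, D. S. (2009). Split samples and design sensitivity in observational studies. *J. Amer. Statist. Assoc.* 104.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.

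Jin, Y. (2026). When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. *J. Mach. Learn. Res.* 21.

Kang, H., Kreuels, B., May, J. and Small, D. S. (2016). Full matching approach to instrumental variables estimation with application to the effect of malaria on stunting. *Ann. Appl. Stat.* 10. arXiv:1411.7342.

Li, Y., Wang, R. and Woodruff, D. P. (2021). Tight bounds for the subspace sketch problem with applications. *SIAM J. Comput.* 50.

Rosenbaum, P. R. (1991). A characterization of optimal designs for observational studies. *J. Roy. Statist. Soc. B* 53.

Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika* 70.

Rubin, D. B. (2007). The design versus the analysis of observational studies for causal effects. *Stat. Med.* 26.

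van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, Y. and Zubizarreta, J. R. (2023). Large sample properties of matching for balance. *Statist. Sinica* 33.

## Appendix A. Supplementary Materials: Notation and Cited Results

Write $\hat f(y)=\int e^{iy^Tx}f(x)\,dx$ for the Fourier transform, except in Appendix D, where hats denote estimates. Put
$$\ell=\lceil7\log n\rceil,\qquad\omega=e^8\,2^{a/d}\sqrt\ell .$$
For large $n$, the condition $d\ge15\log n$ gives $d\ge2\ell$. Call $\psi\in L^1(\mathbb R)$ *$\delta$-oscillating* if
$$\sup|\psi|\le\delta,\qquad\sup|\hat\psi|\le\delta\ell/\omega,\qquad\sup_{|\xi|\le\omega}|\hat\psi(\xi)|\le e^{-\ell}\delta\ell/\omega .$$

We use four published results.

**(F1)** If $q\ge2$ and $1/p+1/q=1$, then for $f\in L^p(\mathbb R^d)$,
$$\int|\hat f|^q\le(2\pi)^d\,(p^{q/p}/q)^{d/2}\,\|f\|_p^q$$
(Beckner, 1975).

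**(F2)** For every probability measure $Q$ and $0<\epsilon<1$, the class $\mathcal F$ has an $\epsilon$-cover in $L^2(Q)$ of size at most $(C/\epsilon)^{Cd}$. This holds because $\mathcal F$ is a monotone transform of a vector space of dimension $d+1$ (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Lemmas 2.6.15 and 2.6.18).

**(F3)** Let $\mathcal G$ be a class bounded by one, with covering numbers as in (F2) and $\sup_{\mathcal G}Ef^2\le r^2$, where $r\ge1/n$. For independent fair signs $\varepsilon_j$,
$$E\sup_{\mathcal G}\Big|\sum_{j\le N}\varepsilon_jf(X_j)\Big|\le C\big(r\sqrt{Nd\log n}+d\log n\big)$$
(Chernozhukov, Chetverikov and Kato, 2014, Corollary 5.1).

**(F4)** Let a class of $[0,1]$-valued functions have covering numbers as in (F2) and contain the regression function $\mu$ of a binary response. Take $m\le n$ independent observations. With probability at least $1-1/n$, every member $f$ whose empirical mean squared error exceeds that of $\mu$ by at most $1/n$ satisfies $E(f-\mu)^2\le Cd\log n/m$ (Györfi et al., 2002, Theorem 11.4).

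## Appendix B. Supplementary Materials: Information in the Exchange

For $|t|\le1$ and $u\in\mathbb R$, let
$$p_t(z,r\mid u)=p_0(z,r\mid u)+t\psi_{zr}(u)$$
be probability mass functions on $\{0,1\}^2$. Under $P_t$, draw $\vartheta\sim N(0,I_d/d)$ and independent $X_j\sim N(0,I_d)$, and put $u_j=\vartheta^TX_j$. Then draw the pairs $(Z_j,R_j)$ independently from $p_t(\cdot\mid u_j)$. The exposures are functions of the instruments and $U$. The analyst also sees $\vartheta$.

**Proposition 1.** *Assume the conditions of Theorem 1 and $a\le d\log_2n$. Suppose that $p_t\ge\nu/4$, that $\sum_rp_0(z,r\mid u)=1/2$, and that each $\psi_{zr}$ is $\delta$-oscillating. For every $(a,b)$-procedure with output $\varphi\in[0,1]$ and all $t,t'\in[-1,1]$,*
$$|E_t\varphi-E_{t'}\varphi|\le32\,\nu^{-1}\delta\sqrt{nb/d}.$$

The proof needs one lemma. All lemmas are proved in Appendix E.

**Lemma 1.** *Let $d\ge2\ell$ and $m\in\{1,2\}$. Let $\sigma$ be a measure on $\mathbb R^d$ with density at most $2^ae^{4d}$ relative to $N(0,I_d/d)$. Let $\zeta$ be a measure on $(\mathbb R^d)^m$ with density at most $e^{2d}$ relative to the standard Gaussian. Suppose both have mass at most one. If $\psi_1,\dots,\psi_m$ are $\delta$-oscillating, then*
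$$\int\Big|\int\prod_{j=1}^m\psi_j(\vartheta^Tx_j)\,\zeta(dx)\Big|\,\sigma(d\vartheta)\le\ell^2e^{-\ell}\delta^m .$$

*Proof of Proposition 1.* We may assume $64n\delta^2\le d$, since otherwise the bound exceeds one. Fix $t$. Unmarked probabilities and expectations refer to $P_t$.

**First, we reduce to two independent inputs.** Write $p_t=\nu/4+(1-\nu)\tilde p_t$, where $\tilde p_t$ is a mass function. Generate the data by placing each subject in a set $J$ independently with probability $\nu$. For $j\in J$, let $Z_j$ and $R_j$ be independent fair coins. For $j\notin J$, draw them from $\tilde p_t(\cdot\mid u_j)$. Put
$$\psi_j=\psi_{Z_jR_j},\qquad W=\sum_{j\in J}\psi_j(u_j).$$

Differentiating $\prod_jp_t(Z_j,R_j\mid u_j)$ replaces one factor at a time by $\psi_j(u_j)$. Restricting to the event $j\in J$ replaces that same factor by $\nu/4$. Hence
$$\frac{\partial}{\partial t}E_t\varphi=\frac4\nu\,E(\varphi W).\tag{1}$$

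Let $\mathcal H_0$ be generated by $J$, $U$, all the instruments, $R_J$ and $X_{J^c}$. Put $\Theta=(\vartheta,R_{J^c})$. Given $\mathcal H_0$, the array $X_J$ is standard Gaussian and independent of $\Theta$, and the functions $\psi_j$, $j\in J$, are known.

**Second, we enlarge the exchange.** Regard $\mathcal H_0$ and all bits sent as published. Let $V$ be the set of subjects in $J$ whose covariates are unpublished, so initially $V=J$. After each of the designer's bits, run the following loop.

> For each $S\subseteq V$ of size one or two, let $h_S$ be the conditional density of $X_S$ given everything published, relative to the standard Gaussian. If $h_S(X_S)\le e^d$ for all such $S$, publish "stop" and leave the loop. Otherwise publish "continue", then the first $S$ with $h_S(X_S)>e^d$, then $X_S$. Remove $S$ from $V$ and repeat.

The densities exist because we condition only on discrete variables and on coordinates outside $V$. The original procedure ignores the extra items.

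Pad the exchange with idle steps to length $T=nb+a\le n^3$. Let $\mathcal H_k$ be generated by everything published through step $k$, including its loop. Let $K_k$ be the set of subjects published in that step, and $V_k$ the set remaining. Then $K_k$ is determined by $\mathcal H_{k-1}$ and $X_J$.

Each published item is a function of the past and of just one of $X_J$ and $\Theta$. By induction, these two inputs stay conditionally independent. An item computed from one leaves the conditional law of the other unchanged.

**Third, few records are published.** Follow the expected Kullback–Leibler divergence of the conditional law of $X_V$ from the standard Gaussian. It starts at zero and is never negative.

- The analyst's bits do not change it.
- Any other item with at most $M$ possible values raises it by a mutual information, which is at most $\log M$.
- Once $S$ is announced, $X_S$ is known to lie in $\{h_S>e^d\}$, a set of Gaussian measure at most $e^{-d}$. Its law therefore has divergence at least $d$. By the chain rule, publishing $X_S$ and removing $S$ lowers the expected divergence by at least $d$.

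Let $N_c$ count the "continue" flags. There are at most $nb$ designer bits, at most $nb$ "stop" flags, and at most $n^2$ choices for each $S$. Therefore
$$0\le(2nb+EN_c)\log2+(2\log n-d)\,EN_c .$$
Since $d\ge15\log n$, this gives $EN_c\le3nb/d$, and so
$$E\sum_k|K_k|\le6nb/d.\tag{2}$$

**Fourth, both inputs stay spread out.** Fix $k$. After a "stop", each $X_S$ with $S\subseteq V$ and $|S|\le2$ has conditional density at most $e^d/P(\text{stop}\mid\text{past})$. A loop has at most $n+1$ flags. So the chance that it ends in a "stop" of conditional probability below $e^{-d}$ is at most $(n+1)e^{-d}$. Outside this event for the latest loop, all these densities given $\mathcal H_k$ are at most $e^{2d}$. Before the first loop they equal one.

Now consider $\vartheta$. Under $P_0$ it is independent of $\mathcal H_0$. The likelihood ratio of $(\vartheta,\mathcal H_0)$ under $P_t$ relative to $P_0$ is
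$$\Lambda=\prod_{j\notin J}2\sum_r\tilde p_t(Z_j,r\mid u_j).$$
Under $P_0$, given $(\vartheta,X,J)$, the factors are independent, have mean one, and lie within $8\delta$ of one. Thus $E_0\Lambda^2\le e^{64n\delta^2}\le e^d$, and $P(\Lambda>e^{2d})\le e^{-d}$. Put $\bar\Lambda=E_0(\Lambda\mid\mathcal H_0)$. Then $P(\bar\Lambda<e^{-d})\le e^{-d}$.

Relative to its prior, $\vartheta$ has density $\Lambda/\bar\Lambda$ given $\mathcal H_0$. Each of the analyst's bits multiplies this density by at most $1/P(\text{bit}\mid\text{past})$. The product of $\{2P(\text{bit}\mid\text{past})\}^{-1}$ over those bits is a nonnegative supermartingale starting at one, so it exceeds $e^d$ with probability at most $e^{-d}$. Hence, with probability at least $1-3e^{-d}$, the density of $\vartheta$ given $\mathcal H_k$, evaluated at $\vartheta$, is at most $2^ae^{4d}$.

Let $S$ be a fixed set of one or two subjects. Let $B\subseteq\{S\subseteq V_k\}$ be an event determined by $\mathcal H_k$ and $X_J$. Given $\mathcal H_k$, apply Lemma 1 with $\zeta=P(B,X_S\in\cdot\mid\mathcal H_k)$. Take $\sigma$ to be the conditional law of $\vartheta$, restricted to the set where its density obeys the bound. Conditional independence gives
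$$E\Big|E\Big\{1_B\prod_{j\in S}\psi_j(u_j)\,\Big|\,\mathcal H_k,\Theta\Big\}\Big|\le\{\ell^2e^{-\ell}+(n+4)e^{-d}\}\,\delta^{|S|}\le n^{-5}\delta^{|S|}.\tag{3}$$

**Finally, we bound the projected score.** Put $W_k=\sum_{j\in K_k}\psi_j(u_j)$, which is determined by $\mathcal H_k$ and $\Theta$. Applying (3) at time $T$ with $B=\{j\in V_T\}$ gives
$$E\Big|E(W\mid\mathcal H_T,\Theta)-\sum_kW_k\Big|\le n^{-4}\delta .$$
Applying it at time $k-1$ with $B=\{j,j'\in K_k\}$, for $j\ne j'$, gives
$$EW_k^2\le\delta^2E|K_k|+n^{-3}\delta^2 .$$
The sum $\sum_{l<k}W_l$ is determined by $(\mathcal H_{k-1},\Theta)$ and is at most $n\delta$ in absolute value. So (3) with $B=\{j\in K_k\}$ gives
$$\Big|E\Big(W_k\sum_{l<k}W_l\Big)\Big|\le n^{-3}\delta^2 .$$

Summing over $k\le n^3$ and using (2),
$$E\Big(\sum_kW_k\Big)^2\le\delta^2(6nb/d+3)\le9\delta^2nb/d .$$
The output $\varphi$ is determined by $(\mathcal H_T,\Theta)$. Hence $|E(\varphi W)|\le4\delta\sqrt{nb/d}$. Integrating (1) over an interval of length at most two completes the proof. ∎

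## Appendix C. Supplementary Materials: The Lower Bound

We need two laws with opposite effects whose difference is oscillating. For $0<\tau\le1$, define
$$A_1(v)=\frac{G(v+\tau)+G(v-\tau)}2,\qquad A_0=1-A_1,\qquad\Delta(v)=\frac{G(v+\tau)-G(v-\tau)}2 .$$
Then $0\le\Delta(v)\le C\tau e^{-c|v|}$ and $\int\Delta=\tau$. Lemma 2 supplies a propensity that cancels the low frequencies of the effect. Lemma 3 supplies the potential outcomes.

**Lemma 2.** *There is a function $g$, with $|g|\le C\tau$ and support in $[-C\ell^2,C\ell^2]$, such that*
$$\eta_1=gA_1+\Delta\qquad\text{and}\qquad\eta_0=gA_0-\Delta$$
*both integrate to zero against every polynomial of degree less than $\ell$.*

**Lemma 3.** *Suppose $\nu\le\mu_z(x)\le1-\nu$ and $|\mu_1(x)-\mu_0(x)|\le2\nu\kappa$ for all $x$. For any law of $(X,Z)$ with the overlap in (A3), there is a law satisfying (A1)–(A3) with $T_D=\kappa$ and the following property. Given $X=x$ and $Z=z$, the variables $D$ and $R$ are independent, with means $\{1+(2z-1)\kappa\}/2$ and $\mu_z(x)$.*

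*Proof of Theorem 1.* After halving $c$, it suffices to treat the larger of the two terms of $\lambda_*$.

Both constructions use Lemma 3. Its exposure law satisfies (A4) with $\theta'=0$, because $(1\pm\kappa)/2\in[1/4,3/4]$. Under that law $D_j$ can be generated from $Z_j$ and independent noise, which we add to $U$.

**First term.** Take $\theta=0$, $\rho=1/2$ and $\alpha_z=s(2z-1)\tau$, where $s=\pm1$ and $\tau=c\min(\kappa,n^{-1/2})$. For small $c$, Lemma 3 applies. The chi-square divergence between the two laws is at most $C\tau^2$ per subject, so the full samples are within total variation $0.1$. Under one of the two laws, $\hat\lambda\lambda\le0$ therefore has probability at least $0.45$. Since $G'(0)>0$, we have $s\lambda\ge c'\tau/\kappa$, as required.

**Second term.** We may assume $2^{a/d}\le\sqrt n$, since otherwise the first term is larger. Put
$$\tau=c\min\Big\{\kappa,\sqrt{\frac d{nb}}\Big\},\qquad\beta=C_1\ell\omega .$$
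For $s=\pm1$ and $v=\beta\vartheta^Tx$, set
$$\rho(x)=\frac{1+sg(v)}2,\qquad\mu_z(x)=F\{v+s(2z-1)\tau\}.$$
For small $c$ we have $|g|\le1/2$, and Lemma 3 applies.

Since $G\{v+s(2z-1)\tau\}=A_1(v)+s(2z-1)\Delta(v)$, multiplying out shows that the mass function of $(Z,R)$ has the form $p_s=p_0+s\psi_{zr}$, where
$$\psi_{zr}(u)=\frac{2z-1}2\big\{(1-\nu)\eta_r(\beta u)+\nu\,\eta_{1-r}(\beta u)\big\}.$$
Here $\sum_rp_0=1/2$. Also $p_{\pm1}\ge\nu/4$, so $p_t\ge\nu/4$ for all $|t|\le1$.

We check that $\psi_{zr}$ is oscillating. Lemma 2 and the bound on $\Delta$ give
$$|\eta_r|\le C\tau,\qquad\int|\eta_r|\le C\tau\ell^2,\qquad\int|\eta_r(v)|\,|v|^\ell\,dv\le\tau(C\ell^2)^{\ell+1}.$$
Hence $|\hat\psi_{zr}|\le C\tau\ell^2/\beta$ everywhere. For $|\xi|\le\omega$, subtract from $e^{i\xi v/\beta}$ its Taylor polynomial of degree $\ell-1$. The vanishing moments and $\ell!\ge(\ell/e)^\ell$ yield
$$|\hat\psi_{zr}(\xi)|\le\frac{(\omega/\beta)^\ell}{\beta\,\ell!}\,\tau(C\ell^2)^{\ell+1}\le\frac{C\tau\ell^2}\beta\Big(\frac{Ce}{C_1}\Big)^\ell .$$
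For large $C_1$, each $\psi_{zr}$ is thus $\delta$-oscillating with $\delta=C\tau$.

Apply Proposition 1 to $\varphi=1\{\hat\lambda>0\}$. For small $c$ it gives $|E_1\varphi-E_{-1}\varphi|\le0.1$. So for some $s$, $P_s(s\hat\lambda\le0)\ge0.45$. For large $n$, the prior probability of $1/2\le\|\vartheta\|\le2$ is at least $0.95$. Some $\vartheta$ in this range therefore has $P_s(s\hat\lambda\le0\mid\vartheta)\ge0.4$.

The corresponding law belongs to $\mathcal M$, because $\|\beta\vartheta\|\le C\sqrt n(\log n)^{3/2}\le n$. At least half the integral of $\Delta$ lies in a fixed bounded interval, on which $\beta\vartheta^TX$ has density at least $c'/\beta$. Thus
$$s\lambda=\frac{2(1-2\nu)}\kappa\,E\Delta(\beta\vartheta^TX)\ge\frac{c''\tau}{\kappa\beta}.$$
Since $\beta\le C2^{a/d}(\log n)^{3/2}$, this is the second term of $\lambda_*$. In both constructions the analyst was allowed to know $\theta$. ∎

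## Appendix D. Supplementary Materials: Efficiency of Full Matching

Let $\mathcal F_r=\{f-f':f,f'\in\mathcal F,\ E(f-f')^2(X)\le r^2\}$. This class is known, because the law of $X$ is known.

**Lemma 4.** *Let $n/2\le N\le n$ and $r\ge1/n$, and let $C_2$ be large enough. With probability at least $1-1/n$ there is a full match with sets of size at most $C_2\log n$. The event can be chosen to depend only on covariates and instruments, and so that, with expectations restricted to it, the respective balanced matches satisfy*
$$E\,\Omega(\mathcal F)\le C\sqrt{d/n},\qquad E\,\Omega(\mathcal F_r)\le C\Big\{\frac1{\sqrt n}+r\sqrt{\frac dn}\,(\log n)^{3/2}+\frac{d\log^2n}n\Big\}.$$

*Proof of Theorem 2.* Suppose the numerator and denominator have errors $\epsilon_R$ and $\epsilon_D$. Considering separately $|\epsilon_D|\ge\kappa/2$ and $|\epsilon_D|<\kappa/2$ shows that the truncated ratio satisfies
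$$|\hat\lambda-\lambda|\le4(|\epsilon_R|+|\epsilon_D|)/\kappa.\tag{4}$$
Its error is always at most two, so we may discard events of probability $O(1/n)$.

For any functions $f_0,f_1$,
$$\begin{aligned}\hat T_R-I_1(f_1)+I_0(f_0)-T_R={}&\frac1N\sum_j(2Z_j-1)w_j\{R_j-\mu_{Z_j}(X_j)\}\\&+I_1(\mu_1-f_1)-I_0(\mu_0-f_0)\\&+\frac1N\sum_j(\mu_1-\mu_0)(X_j)-T_R .\end{aligned}\tag{5}$$
The weights depend only on covariates and instruments, so the first line has mean absolute value at most $E\|w\|_2/N$. The third line has mean absolute value at most $N^{-1/2}$. The same statements hold for the exposure. Taking $f_0=f_1=0$ and using Lemma 4 and (4) proves (i).

For (ii), put $m=\lfloor nb/(C_3d\log n)\rfloor$ with $C_3$ large. Then $cn/d\le m\le n/2$. Put $r^2=C_4d\log n/m$ with $C_4$ large. Discard the event that some $\|X_j\|>n$.

**First, the match and the fit.** The designer sets aside the first $m$ subjects and sends their covariates. The designer also sends the $\mathcal F_r$-balanced match of the remaining $N=n-m$ subjects.

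On the first $m$ subjects, the analyst fits
$$\hat f_z(x)=F(\hat\alpha_z+\hat\beta\,\hat\vartheta^Tx)$$
by least squares. Here $\|\hat\vartheta\|=1$, while $\hat\alpha_z\in[-n,n]$ and $\hat\beta\in[0,n]$ lie on a grid of mesh $n^{-3}$. The grid and the rounding described below change the criterion by $o(1/n)$. By (F4), applied to functions of $(x,z)$, and by overlap, $\mu_z-\hat f_z\in\mathcal F_r$ except with probability $1/n$.

By (5) and Lemma 4, the corrected numerator $\hat T_R-I_1(\hat f_1)+I_0(\hat f_0)$ has mean absolute error at most
$$C\Big(\frac1{\sqrt n}+\frac{d\log^2n}{\sqrt{mn}}\Big)\le\frac{C\log^2n}{\sqrt n},\tag{6}$$
where we used $m\ge cn/d\ge cd^2$. The designer sees the exposures, and so computes the corrected denominator alone and sends it. It also obeys (6). It remains for the analyst to approximate $I_z(\hat f_z)$.

**Second, the feedback.** Suppose $a\ge2d$. The analyst sends $\hat\alpha_0,\hat\alpha_1,\hat\beta$, which takes at most $13\log_2n\le2d$ bits. For $\epsilon\le1$, the unit sphere has an $\epsilon$-net of size at most $(3/\epsilon)^d$. So the remaining $a-2d$ bits can specify a unit vector $\tilde\vartheta$ with $\|\tilde\vartheta-\hat\vartheta\|\le24\cdot2^{-a/d}$.

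Both vectors are independent of the matched subjects. Hence, except with probability $1/n$, every matched subject has
$$|(\tilde\vartheta-\hat\vartheta)^TX_j|\le\phi:=C2^{-a/d}\sqrt{\log n}.$$
Define $\tilde f_z(x)=F(\hat\alpha_z+\hat\beta\tilde\vartheta^Tx)$ and
$$o_{zj}=\frac1n+F\{\hat\alpha_z+\hat\beta(\tilde\vartheta^TX_j+\phi)\}-F\{\hat\alpha_z+\hat\beta(\tilde\vartheta^TX_j-\phi)\}.$$
By monotonicity, $|\hat f_z(X_j)-\tilde f_z(X_j)|\le o_{zj}$.

Any nondecreasing $H$ with values in $[0,1]$ satisfies $\int\{H(u+\phi)-H(u-\phi)\}\,du\le2\phi$. The standard normal density is below $1/2$, so $Eo_{zj}\le\phi+1/n$.

If $a<2d$, the analyst sends nothing, and we set $\tilde f_z=0$ and $o_{zj}=1$. Both bounds involving $o_{zj}$ still hold.

**Third, the correction.** For each $z$, the designer sends $I_z(\tilde f_z)$ and $\bar o_z=N^{-1}\sum_jo_{zj}$. The designer also draws matched subjects $j_1,\dots,j_m$ independently with probabilities proportional to $o_{zj}$, and sends their indices and covariates. The analyst computes
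$$I_z(\tilde f_z)+\frac{\bar o_z}m\sum_{l=1}^mc_{zj_l}\,\frac{\hat f_z(X_{j_l})-\tilde f_z(X_{j_l})}{o_{zj_l}} .$$
Given the data, this is unbiased for $I_z(\hat f_z)$. Since $|c_{zj}|\le C_2\log n$, its conditional standard deviation is at most $C_2\bar o_z\log n/\sqrt m$. Its mean absolute error is therefore at most
$$C\,2^{-a/d}\sqrt{\frac d{nb}}\,\log^2n+\frac{C\log n}n.\tag{7}$$

**Finally, the bit count.** All transmitted real numbers are polynomially bounded in $n$. The least squares criterion and the correction have polynomially bounded Lipschitz constants in these numbers, because $\hat\beta\le n$ and $o_{zj}\ge1/n$. Sending $C\log n$ bits for each therefore makes the rounding errors $o(1/n)$. The designer's total is at most
$$n\lceil\log_2n\rceil+Cmd\log n\le nb$$
for large $C_3$. Combining (4), (6) and (7) proves (ii). ∎

## Appendix E. Supplementary Materials: Proofs of the Lemmas

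*Proof of Lemma 1.* For $0\ne\xi\in\mathbb R^m$, let
$$\chi_\vartheta(\xi)=\int\exp\Big(i\sum_j\xi_j\vartheta^Tx_j\Big)\zeta(dx).$$
The map $x\mapsto\sum_j\xi_jx_j/\|\xi\|$ carries the standard Gaussian to the standard Gaussian. The image of $\zeta$ thus has a Lebesgue density $f\le e^{2d}(2\pi)^{-d/2}$, and $\chi_\vartheta(\xi)=\hat f(\|\xi\|\vartheta)$.

Apply (F1) with $q=d/\ell\ge2$. We have $p^{q/p}=\{1+1/(q-1)\}^{q-1}\le e$. Also $\|f\|_p^q\le\|f\|_\infty$, since $\int f\le1$. The Lebesgue density of $\sigma$ is at most $2^ae^{4d}(d/2\pi)^{d/2}$. Therefore
$$\begin{aligned}\int|\chi_\vartheta(\xi)|^q\,\sigma(d\vartheta)&\le2^ae^{4d}\Big(\frac d{2\pi}\Big)^{d/2}\|\xi\|^{-d}\,(2\pi)^d\Big(\frac eq\Big)^{d/2}e^{2d}(2\pi)^{-d/2}\\&=\Big(\frac{2^{a/d}e^{13/2}\sqrt\ell}{\|\xi\|}\Big)^d .\end{aligned}$$
Hölder's inequality gives
$$\int|\chi_\vartheta(\xi)|\,\sigma(d\vartheta)\le\min\{1,\ e^{-\ell}(\omega/\|\xi\|)^\ell\}.$$

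In particular, $\chi_\vartheta$ is integrable for $\sigma$-almost every $\vartheta$. For such $\vartheta$, Fourier inversion shows that the inner integral in the lemma equals
$$(2\pi)^{-m}\int\chi_\vartheta(\xi)\prod_j\hat\psi_j(-\xi_j)\,d\xi .$$
On $\|\xi\|\le\omega$ use the smallness of $\hat\psi_1$, and elsewhere use the bound on $\chi_\vartheta$. The quantity in the lemma is then at most
$$e^{-\ell}\Big(\frac{\delta\ell}{2\pi\omega}\Big)^m\int_{\mathbb R^m}\min\{1,(\omega/\|\xi\|)^\ell\}\,d\xi\le\ell^2e^{-\ell}\delta^m.\qquad∎$$

*Proof of Lemma 2.* Let $H_1=[v_0,v_0+\ell^2]$, $H_0=-H_1$ and $H=H_0\cup H_1$, where $v_0$ is a constant chosen below. For polynomials $Q_0,Q_1$ of degree less than $\ell$, put $M_r=\int_{H_r}|Q_r|$.

Expand $Q_r$ in the Legendre polynomials of $H_r$, which are bounded by one there. This gives
$$\sup_{H_r}|Q_r|\le\frac{\sum_{k<\ell}(2k+1)}{\ell^2}\,M_r=M_r .$$
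By the extremal property of Chebyshev polynomials, at distance $y$ from $H_r$ we have
$$|Q_r|\le M_r\cosh\{\ell\operatorname{arccosh}(1+2y/\ell^2)\}\le M_re^{2\sqrt y},$$
using $\operatorname{arccosh}(1+x)\le\sqrt{2x}$. Thus for every $v$,
$$|Q_r(v)|\le M_r\exp\big(2\sqrt{|v|+v_0}\big).\tag{8}$$

For large $v_0$, on $H_r$ we have $A_r\ge1/2$ and $A_{1-r}(v)\le Ce^{-c|v|}$. By (8),
$$\int_{H_r}A_{1-r}|Q_{1-r}|\le CM_{1-r}\int_{v_0}^\infty e^{-cv+2\sqrt{2v}}\,dv\le M_{1-r}/4$$
for a choice of $v_0$ that does not depend on $\ell$ or $\tau$. Adding over the two intervals,
$$\int_H|A_1Q_1+A_0Q_0|\ge(M_0+M_1)/4 .$$
On the other hand, (8) and the decay of $\Delta$ give
$$\Big|\int_{\mathbb R}\Delta\,(Q_1-Q_0)\Big|\le C\tau(M_0+M_1).$$

The map $A_1Q_1+A_0Q_0\mapsto-\int\Delta(Q_1-Q_0)$ is therefore a well-defined linear functional on a subspace of $L^1(H)$, with norm at most $C\tau$. By the Hahn–Banach theorem it is represented by some $g$ on $H$ with $|g|\le C\tau$. Extend $g$ by zero. Taking first $Q_0=0$ and then $Q_1=0$ gives the two conclusions. ∎

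*Proof of Lemma 3.* Put $\pi_z=\{1+(2z-1)\kappa\}/2$. Given $X=x$, and independently of $Z$, make the subject always exposed, never exposed or a complier with probabilities $\pi_0$, $\pi_0$ and $\kappa$. Give both potential outcomes mean $\mu_0$ for the always exposed, and mean $\mu_1$ for the never exposed. For compliers, let
$$ER(1)=\frac{\pi_1\mu_1-\pi_0\mu_0}\kappa,\qquad ER(0)=\frac{\pi_1\mu_0-\pi_0\mu_1}\kappa .$$
These equal $(\mu_0+\mu_1)/2\pm(\mu_1-\mu_0)/(2\kappa)$, so they lie in $[0,1]$. Summing over the three types gives $P(D=1\mid x,z)=\pi_z$ and
$$P(D=1,R=1\mid x,z)=\pi_z\mu_z,\qquad P(D=0,R=1\mid x,z)=(1-\pi_z)\mu_z.\qquad∎$$

*Proof of Lemma 4.* Since the balanced match is a minimizer, it suffices to exhibit one match with the stated bounds. That match may depend on $\rho$.

Put $L=\lceil\sqrt N\rceil$ and give subject $j$ the label $s_j=\lfloor L\rho(X_j)\rfloor$. List the subjects by label, breaking ties by index. Cut the list into maximal runs of equal instrument values. Group consecutive runs in twos, with three in the last group if necessary. If there is only one run, it forms a single group.

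A group with $k_1\ge1$ and $k_0\ge1$ members in the two arms can be fully matched. Form $\min(k_0,k_1)-1$ pairs by a fixed rule, and put the remaining members in one set. The resulting match depends only on labels and instruments.

Given the labels, the instruments are independent with probabilities in $[\rho_0,1-\rho_0]$. Suppose the group containing a given position has at least $k$ members. Then some window of length $k$ containing that position has at most two changes of instrument value. This has conditional probability at most $2k^3(1-\rho_0)^k$.

So for large $C_2$, all groups have size at most $C_2\log n$ with probability at least $1-1/n$. This excludes the case of a single run, and we restrict to this event. Both $w_j$ and $|c_{zj}|$ are at most the size of $j$'s group. Hence $E\|w\|_2^2\le CN$ and $E\|c_z\|_2^2\le CN$.

Now condition on all labels and instruments. The $X_j$ are then independent. Because $\rho$ varies by at most $1/L$ within a label, every $f$ with $|f|\le1$ satisfies
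$$|E\{f(X_j)\mid s_j,Z_j\}-E\{f(X_j)\mid s_j\}|\le C/L .$$
In each matched set the $c_{zj}$ sum to zero, and their absolute values sum to at most twice the set size. Groups with a single label therefore contribute at most $C/L$ to the conditional mean of $I_z(f)$.

Every other group contains one of the at most $L$ positions where the label changes. These groups have expected total size at most $CL$. The conditional mean of $I_z(f)$ is thus bounded, uniformly in $f$, by a variable with expectation at most $C/\sqrt N$. Conditional symmetrization gives
$$E\sup_{\mathcal G}|I_z(f)|\le\frac C{\sqrt N}+\frac2N\,E\sup_{\mathcal G}\Big|\sum_j\varepsilon_jc_{zj}f(X_j)\Big| .$$

For $\mathcal G=\mathcal F$, apply Dudley's entropy bound and (F2), with $Q$ putting mass proportional to $c_{zj}^2$ at $X_j$. The last expectation is at most $C\sqrt d\,E\|c_z\|_2\le C\sqrt{dN}$.

For $\mathcal G=\mathcal F_r$, the contraction principle removes the coefficients $c_{zj}$ at the cost of a factor $C\log n$. Then (F3) gives the second bound. ∎
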